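# Parallel Imaging at Speedup Two and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Imaging problem models the reconstruction of an accelerated MRI scan. At speedup $k$, each node of a graph receives $k$ integer intensities. The cost is a least squares term that couples these intensities, plus a truncated linear penalty on the edges. Nguyen and Tardos gave a $(9+\epsilon)$-approximation for $k=2$.

We improve this ratio to $(7+\sqrt{33})/2<6.373$, and we extend the result to every fixed speedup. If the output may use real intensities, we obtain expected cost at most $4k+1$ times the integer optimum. With integer output we obtain the ratio $O(k\log(2\kappa))$, where $\kappa$ bounds the condition numbers of the least squares terms. The dependence on $\kappa$ cannot be removed: under the Unique Games Conjecture, for every $k\ge3$ the integer problem is NP-hard to approximate within any constant, even with the linear metric. Our algorithms round a linear program.

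## 1 Introduction

An MRI scan can be made $k$ times faster at the price of folding the image. The image is divided into $k$ strips, and each receiver sees a weighted sum of the strips. Raj, Singh and Zabih [14] proposed to unfold the image by minimizing an energy that rewards both agreement with the data and piecewise smoothness. Nguyen and Tardos [12] proved that for $k=2$ this energy can be minimized within a factor $9+\epsilon$. In this paper we lower their constant, and we study what happens at larger speedups.

**The Parallel Imaging Problem.** One strip is modeled by a graph $G=(V,E)$ with edge weights $w_e\ge0$. A label is a vector in $\mathcal L=\{0,\dots,L\}^k$, with one intensity for each strip. Node $v$ has a vector of observations $o_v$ and a nonnegative matrix $H_v$, with one row per receiver and $k$ columns. Put
$$A_v(x)=\|H_vx-o_v\|_2^2,\qquad d(x,y)=\sum_{i=1}^k\min(M,|x_i-y_i|).$$
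The task is to find $f:V\to\mathcal L$ minimizing the sum of the assignment cost and the separation cost,
$$Q(f)=\sum_{v\in V}A_v(f(v))+\sum_{e=(u,v)\in E}w_e\,d(f(u),f(v)).$$
We write $\mathrm{OPT}$ for the minimum. The case $k=2$ is the problem of [12]. Throughout, $1\le M\le L$, and $M=L$ gives the *linear metric*.

Let $\kappa$ be the largest value of $\lambda_{\max}(H_v^TH_v)/\lambda_{\min}(H_v^TH_v)$ over the nodes with $H_v\neq0$. It may be infinite.

**Our results.**

- For $k=2$ we give a deterministic algorithm with ratio $(7+\sqrt{33})/2<6.373$ (Theorem 1).
- For every fixed $k$ we give two randomized algorithms (Theorem 2). The first returns real intensities, at expected cost at most $(4k+1)\mathrm{OPT}$. The second returns integer intensities and has ratio $O(k\log(2\min\{\kappa,M\}))$. For bounded $\kappa$ this is a constant, whatever the graph, $L$ and $M$.
- For every $k\ge3$, under the Unique Games Conjecture, the ratio for integer intensities must grow at least as $(\log\kappa/\log\log\kappa)^{1/4}$, unless P = NP (Theorem 3). Under these assumptions, two is the largest speedup at which all instances admit a constant ratio.

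**Note.** Our running times are polynomial in the input size and $L^k$. The algorithm of [12] is also polynomial in $L$, but it needs only minimum cuts, whereas we solve a linear program. We do not claim that $6.373$ or the linear dependence on $k$ is optimal.

**Related works.** Kleinberg and Tardos [7] introduced Metric Labeling and gave a logarithmic approximation through tree embeddings. As observed in [12], this yields ratio $O(\log M)$ for Parallel Imaging, and that argument works for any fixed $k$. We know of no earlier improvement on the ratio $9+\epsilon$.

For $k=1$ and arbitrary assignment costs, Gupta and Tardos [4] obtained ratio $4+\epsilon$ by local search. Chekuri, Khanna, Naor and Zosin [2] obtained $2+\sqrt2$ by rounding the earthmover relaxation, and Kumar, Veksler and Torr [8] matched this with graph cuts.

Our algorithm for $k=2$ is a two-dimensional version of the rounding in [2], combined with the reversal of one coordinate used in [12]. For larger $k$ no reversal makes all cross terms negative, and we use convexity instead. There we also use the sampling procedure of [7] and nested random grids as in [1, 5]. See [9] for a general treatment of such couplings.

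The lower bound exploits cancellation between many scales in the plane. In spirit it is related to the non-embeddability of planar earthmover distance into $L_1$ [11, 3], but it does not use those results.

**Organization.** Section 2 describes the linear program. Section 3 treats speedup two, and Section 4 treats arbitrary speedups. Section 5 proves the lower bound.

## 2 The Earthmover Relaxation

For a distribution $\mu$ on $\mathcal L$, let $A_v(\mu)=\sum_x\mu(x)A_v(x)$. Let $\mathrm{EM}(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The relaxation of [2] chooses a distribution $\mu_v$ for each node so as to minimize
$$\sum_vA_v(\mu_v)+\sum_{e=(u,v)}w_e\,\mathrm{EM}(\mu_u,\mu_v).$$
This is a linear program of size polynomial in $|V|$ and $L^k$. Its value $\mathrm{LP}$ is at most $\mathrm{OPT}$. We fix an optimal solution $(\mu_v)$.

To bound separation costs it will be enough to move one piece of mass at a time. A *transfer* changes $\mu$ into $\nu=\mu+\epsilon(\delta_y-\delta_x)$, where $0<\epsilon\le\mu(x)$ and $\delta_x$ is the unit mass at $x$. The transfer is *short* if $\|x-y\|_1=1$.

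**Lemma 1.** *Let $\Delta$ be a pseudometric on distributions. Suppose that $\Delta(\mu,\nu)\le\rho M\epsilon$ for every transfer, and $\Delta(\mu,\nu)\le\rho\epsilon$ for every short transfer. Then $\Delta\le\rho\,\mathrm{EM}$.*

*Proof.* Take an optimal coupling and process its atoms $(x,y)$ in turn, moving the mass from $x$ to $y$ one coordinate at a time. In coordinate $i$ use $|x_i-y_i|$ short transfers if $|x_i-y_i|\le M$, and a single transfer otherwise. Apply the triangle inequality. □

**Definition 1.** The *random grid of side $D$* is the partition of $\mathbb Z^k$ into the cells $r+Dz+\{0,\dots,D-1\}^k$, $z\in\mathbb Z^k$. The offset $r$ is uniform in $\{0,\dots,D-1\}^k$. We discard the cells that miss $\mathcal L$.

The position of a fixed point within its cell is uniform. The two ends of a short transfer lie in different cells with probability $1/D$.

## 3 A Better Constant for Speedup Two

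Let $k=2$. As in [12], we replace $x_2$ by $L-x_2$. This preserves $d$. Since $H_v$ is nonnegative, the assignment cost becomes
$$A_v(x)=g_v(x_1)+h_v(x_2)-c_vx_1x_2,\qquad c_v\ge0.$$

**The basic construction.** Fix a grid of side $D$. For a cell $B$, let $\mu(B;i,a)=\mu\{z\in B:z_i\le a\}$. For $0<\theta\le\mu(B)$, define the label $F_B(\mu,\theta)\in B\cap\mathcal L$ by
$$F_B(\mu,\theta)_i=\min\{a:\mu(B;i,a)\ge\theta\},\qquad i=1,2.$$
The same threshold $\theta$ is used in both coordinates.

**Assignment cost.** Let $\theta$ be uniform in $(0,\mu(B)]$. Then $F_B(\mu,\theta)$ has the same two marginals as $\mu$ conditioned on $B$. Its events $\{x_1\ge a\}$ and $\{x_2\ge b\}$ are nested, so their intersection has the largest probability that these marginals allow. Since $x_1x_2=\sum_{a,b\ge1}\mathbf 1[x_1\ge a,\,x_2\ge b]$, the expectation of $x_1x_2$ is also as large as possible. Summing over the cells gives
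$$\sum_B\int_0^{\mu(B)}A_v(F_B(\mu,\theta))\,d\theta\le A_v(\mu).\tag{1}$$

**Separation cost.** Let $t(B)$ be the coordinatewise largest point of $B$. Define the pseudometric
$$U(\mu,\nu)=2M\sum_B|\mu(B)-\nu(B)|+\sum_B\sum_{i=1}^2\sum_{a<t_i(B)}|\mu(B;i,a)-\nu(B;i,a)|.$$
The number $|F_B(\mu,\theta)_i-F_B(\nu,\theta)_i|$ counts the integers $a<t_i(B)$ for which exactly one of $\mu(B;i,a)$ and $\nu(B;i,a)$ is at least $\theta$. Integrating over $\theta$, we get
$$2M\sum_B|\mu(B)-\nu(B)|+\sum_B\int_0^{\min(\mu(B),\nu(B))}d\big(F_B(\mu,\theta),F_B(\nu,\theta)\big)\,d\theta\le U(\mu,\nu).\tag{2}$$

**Lemma 2.** *Let $\alpha=(\sqrt{33}-1)/4$, $D=\lceil\alpha M\rceil$ and $\rho=(7+\sqrt{33})/2$. Over the random grid, $\mathbb E\,U(\mu,\nu)\le\rho\,\mathrm{EM}(\mu,\nu)$.*

*Proof.* We check the conditions of Lemma 1, using $\rho=4+2\alpha=3+4/\alpha$. For $x\in B$ let $u(x)=\|t(B)-x\|_1$. Each coordinate contributes $(D-1)/2$ to $\mathbb E\,u(x)$. Every transfer satisfies $U\le\epsilon(4M+u(x)+u(y))$, so
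$$\mathbb E\,U\le\epsilon\,(4M+2(D-1))\le(4+2\alpha)M\epsilon.$$

Now let the transfer be short. If $x$ and $y$ share a cell, then $U=\epsilon$. Otherwise, the coordinate in which they differ contributes exactly $D-1$ to $u(x)+u(y)$. The other coordinate has an independent offset, so it contributes $D-1$ in conditional expectation. Hence
$$\mathbb E\,U\le\epsilon\,\frac{D-1}{D}+\epsilon\,\frac{4M+2(D-1)}{D}\le(3+4/\alpha)\,\epsilon.\qquad\square$$

**The algorithm and its analysis.** For each of the $D^2$ grids we build a labeling in rounds, and we return the best one. A round chooses a pair $(B,\theta)$. Every unlabeled node $v$ with $\theta\le\mu_v(B)$ then receives the label $F_B(\mu_v,\theta)$.

The choice of the pair is guided by a potential $\Phi$, which is the sum of the following terms.

- A node contributes $A_v(f(v))$ if it is labeled, and $A_v(\mu_v)$ if it is not.
- An edge $e=(u,v)$ contributes $w_ed(f(u),f(v))$, $2Mw_e$ or $w_eU(\mu_u,\mu_v)$, according as two, one or none of its ends are labeled.

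Each round uses a pair that labels at least one new node and does not increase $\Phi$.

**Theorem 1.** *For Parallel Imaging with speedup two, this algorithm runs in deterministic polynomial time and returns a labeling with*
$$Q(f)\le\frac{7+\sqrt{33}}2\,\mathrm{LP}\le6.373\,\mathrm{OPT}.$$

*Proof.* We first show that a suitable pair exists while some node is unlabeled. Sum the change in $\Phi$ over all $B$, and integrate it over $\theta\in(0,1]$.

By (1), an unlabeled node contributes at most zero. The term of an edge with a labeled end cannot increase, since $d\le2M$. For an edge with no labeled end, the pairs that label at least one end have total measure
$$Z=\sum_B\max(\mu_u(B),\mu_v(B))\ge1.$$
By (2), this edge contributes at most $w_e(1-Z)U(\mu_u,\mu_v)\le0$.

The integrated change is therefore nonpositive. Pairs that label no new node leave $\Phi$ unchanged, and the other pairs have positive measure. So one of the latter does not increase $\Phi$. The effect of $\theta$ depends only on its position among the numbers $\mu_v(B;i,a)$, so we can find such a pair by enumeration.

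After at most $|V|$ rounds we have $\Phi=Q(f)$. By Lemma 2, the initial potential averages at most $\rho\,\mathrm{LP}$ over the grids. □

## 4 Arbitrary Speedup via Averaging

For $k\ge3$ the analogue of (1) can fail. We instead replace the mass in each cell by its mean. This does not increase the assignment cost, because $A_v$ is convex. The difficulty is that the mean need not be an integer point. Nothing in this section uses the signs of the entries of $H_v$.

**The selection procedure.** The following procedure is from [7]. Given a finite set $\mathcal C$, draw a sequence of independent uniform pairs $(C,\theta)\in\mathcal C\times(0,1]$. A nonzero vector $a\in[0,1]^{\mathcal C}$ *selects* the element $C$ of the first pair with $\theta\le a(C)$. Thus it selects $C$ with probability proportional to $a(C)$.

Two vectors $a,b$ that use the same sequence select different elements with probability at most
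$$\frac{\sum_C|a(C)-b(C)|}{\sum_C\max(a(C),b(C))}.\tag{3}$$
Indeed, this is the probability that the first pair accepted by either vector is not accepted by both. Below, all nodes of $G$ share all random choices. The expected distance between the outputs for $\mu$ and $\nu$ is then a pseudometric $\Delta(\mu,\nu)$.

**Real labels.** Let $m_B(\mu)$ be the mean of $\mu$ conditioned on $B$. Take the random grid of side $D=\lceil M\rceil$. To round $\mu$, select a cell $B$ using the vector $(\mu(B))_B$, and output $m_B(\mu)$.

We need to know how the means move. For $j\in\{1,\infty\}$ put
$$S_j=\sum_B\min(\mu(B),\nu(B))\,\|m_B(\mu)-m_B(\nu)\|_j,$$
omitting the cells where the minimum is zero.

**Lemma 3.** *In any grid of side $D$, a transfer has $S_\infty\le2\epsilon(D-1)$ and $S_1\le2k\epsilon(D-1)$. If $x$ and $y$ share a cell, then $S_j=\epsilon\|x-y\|_j$.*

*Proof.* If $x,y\in B$, then $\mu(B)=\nu(B)$ and $\mu(B)(m_B(\nu)-m_B(\mu))=\epsilon(y-x)$. If $x\in B$ and $y\in B'\ne B$, then
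$$\nu(B)\big(m_B(\nu)-m_B(\mu)\big)=\epsilon\big(m_B(\mu)-x\big),\qquad \mu(B')\big(m_{B'}(\nu)-m_{B'}(\mu)\big)=\epsilon\big(y-m_{B'}(\nu)\big).$$
Each cell has $\ell_\infty$-diameter $D-1$. □

**Integer labels.** Rounding a mean to an integer point may be expensive if $A_v$ is badly conditioned. We can afford it when the distribution is spread out, since averaging then saves a lot. We therefore average only the mass that is far from the mean, and sample the remaining mass exactly.

Let $D$ be the least power of two with $D\ge M$. Let $\ell$ be the least power of two with $\ell\ge\min(\kappa,M)$. Then $\ell\le D$, and $\ell<D$ implies $\ell\ge\kappa$. Take the random grid of side $D$ and form a tree as follows.

- The children of the root are the cells $B$.
- The children of $B$ are a special leaf $*_B$ and the cubes of side $\ell$ that partition $B$.
- These cubes are halved repeatedly in every coordinate, down to single points.

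For $z\in B$ define
$$\phi_\mu(z)=\max\Big(0,\;1-\frac{\|z-m_B(\mu)\|_\infty}{\ell}\Big)\quad\text{if }\ell<D,\qquad\qquad\phi_\mu(z)=1\quad\text{if }\ell=D.$$
Define a distribution $\hat\mu$ on the leaves: a fraction $\phi_\mu(z)$ of the mass $\mu(z)$ stays at $z$, and the rest goes to $*_B$. Write $\hat\mu(C)$ for the mass below a tree node $C$.

To round $\mu$, walk down from the root. At each tree node select a child using the masses $\hat\mu(C)$, with an independent random sequence for each tree node. The walk ends at a leaf with law $\hat\mu$. At a point $z$, output $z$. At $*_B$, output $\lfloor m_B(\mu)+\zeta\rfloor$, where $\zeta$ is uniform in $[0,1)^k$. In every case the output lies in $\mathcal L$, within $\ell_\infty$-distance $\ell$ of $m_B(\mu)$.

**Theorem 2.** *For every speedup $k$, the two algorithms above run in expected time polynomial in the input size and $L^k$.*

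*(a) The first returns $f:V\to[0,L]^k$ with $\mathbb E\,Q(f)\le(4k+1)\,\mathrm{OPT}$.*

*(b) The second returns $f:V\to\mathcal L$ with $\mathbb E\,Q(f)\le k\,(61+4\log_2\min\{\kappa,M\})\,\mathrm{OPT}$.*

*Proof.* (a) By convexity, the expected assignment cost of $v$ is at most $A_v(\mu_v)$. Fix a grid and a transfer. By (3) and Lemma 3, the expected distance between the two outputs is at most
$$kM\sum_B|\mu(B)-\nu(B)|+S_1\le2kM\epsilon+2k(D-1)\epsilon\le4kM\epsilon.$$
For a short transfer within a cell, the left side equals $\epsilon$. Hence short transfers have $\Delta\le\epsilon+4kM\epsilon/D\le(4k+1)\epsilon$. Apply Lemma 1.

(b) *Assignment cost.* Write $\mu=\mu_v$. The leaves that are points contribute at most $A_v(\mu)$. The special leaves carry mass only if $\ell\ge\kappa$, so assume this. We may also assume $H_v\ne0$.

Fix a cell $B$. Let $X$ have law $\mu$ conditioned on $B$, and put $m=\mathbb EX$ and $\sigma^2=\mathbb E\|X-m\|_2^2$. Then
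$$\hat\mu(*_B)\le\mu(B)\min(1,\sigma/\ell),\qquad \mathbb EA_v(X)\ge A_v(m)+\lambda_{\min}\sigma^2,$$
where the eigenvalues are those of $H_v^TH_v$.

The coordinates of $\lfloor m+\zeta\rfloor$ are independent and have means $m_i$. Their variances are at most $\mathrm{dist}(m_i,\mathbb Z)$, which is at most $\mathbb E|X_i-m_i|$ because $X_i$ is an integer. So the variances sum to at most $\sqrt k\,\sigma$, and
$$\mathbb EA_v(\lfloor m+\zeta\rfloor)\le A_v(m)+\lambda_{\max}\sqrt k\,\sigma.$$
The leaf $*_B$ therefore contributes at most
$$\mu(B)\big(A_v(m)+\sqrt k\,\lambda_{\max}\sigma^2/\ell\big)\le\sqrt k\,\mu(B)\,\mathbb EA_v(X).$$
In total, the expected assignment cost of $v$ is at most $(1+\sqrt k)A_v(\mu_v)$.

*Separation cost.* Fix the grid. For $s=1,2,4,\dots,\ell$, let $\Gamma_s$ be the sum of $|\hat\mu(C)-\hat\nu(C)|$ over the cubes $C$ of side $s$ below the cells. The special leaves are included in $\Gamma_\ell$.

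Both walks reach a tree node $C$ with probability at most $\min(\hat\mu(C),\hat\nu(C))$. By (3), the probability that they reach $C$ and part there is thus at most the sum of $|\hat\mu(C')-\hat\nu(C')|$ over the children $C'$ of $C$. The distance between the outputs is

- at most $kM$ if the walks part at the root;
- at most $2k\ell+\|m_B(\mu)-m_B(\nu)\|_1$ if they part at a cell $B$;
- at most $\|m_B(\mu)-m_B(\nu)\|_1$ in expectation if both end at $*_B$;
- at most $2ks$ if they part at a cube of side $2s$ below a cell.

The expected distance is therefore at most
$$kM\sum_B|\mu(B)-\nu(B)|+S_1+\sum_s2ks\,\Gamma_s.\tag{4}$$

For a transfer write $\mu=\mu_0+\epsilon\delta_x$ and $\nu=\mu_0+\epsilon\delta_y$. Note that $\mu_0(B)\le\min(\mu(B),\nu(B))$, and that $|\phi_\mu-\phi_\nu|\le\|m_B(\mu)-m_B(\nu)\|_\infty/\ell$ on $B$. So $\mu_0$ contributes a vector of $\ell_1$-norm at most $2S_\infty/\ell$ to $\hat\nu-\hat\mu$. The moved mass contributes norm at most $2\epsilon$. By Lemma 3, $\Gamma_s\le6\epsilon D/\ell$ for all $s$. Since $\sum_ss<2\ell$, the bound (4) is at most
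$$2kM\epsilon+2kD\epsilon+24kD\epsilon\le28kD\epsilon\le56kM\epsilon.\tag{5}$$

Now consider a short transfer within one cell $B$. Then $S_1=S_\infty=\epsilon$, and the mean moves by $\epsilon/\mu(B)\le1$. Hence $|\phi_\nu(y)-\phi_\mu(x)|\le2/\ell$. The moved mass contributes
$$\epsilon\,\phi_\mu(x)(\delta_y-\delta_x)+\epsilon\,\big(\phi_\nu(y)-\phi_\mu(x)\big)(\delta_y-\delta_{*_B})$$
to $\hat\nu-\hat\mu$. It follows that $\Gamma_s\le6\epsilon/\ell+2\epsilon\chi_s$, where $\chi_s$ indicates that $x$ and $y$ lie in different cubes of side $s$. So (4) is at most $\epsilon(1+24k+4k\sum_ss\chi_s)$.

Over the random grid we have $\mathbb E\chi_s=1/s$. With probability $1/D$ the points lie in different cells, and then we use the bound $28kD\epsilon$ from (5). A short transfer thus has
$$\Delta\le\epsilon\big(1+24k+4k(1+\log_2\ell)+28k\big)\le k(57+4\log_2\ell)\,\epsilon.$$
Lemma 1 and the inequality $\ell<2\min(\kappa,M)$ finish the proof. □

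**Note.** Part (a) also allows a comparison with the best real labeling. Round that labeling by $x\mapsto\lfloor jx+\zeta\rfloor/j$, for a positive integer $j$. In expectation the separation cost does not increase, by concavity of $\min(M,\cdot)$. The assignment cost grows by at most $\sum_v\|H_v\|_F^2/(4j^2)$. Running (a) with intensities in $\frac1j\mathbb Z$ thus gives ratio $4k+1$ against the real optimum, up to an additive error that tends to zero as $1/j^2$.

## 5 The Problem with Speedup Three is Hard

We reduce from Max-Cut. Edge weights are normalized to form a probability distribution.

**Fact** ([6], using [10]). *Assume the Unique Games Conjecture. For every fixed $0<\epsilon<1/2$ it is NP-hard to distinguish two cases for a weighted graph $G_0$:*

- *(Yes) some bipartition leaves weight at most $\epsilon$ uncut;*
- *(No) every bipartition leaves weight at least $\eta=\sqrt\epsilon/2$ uncut.*

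In [6] any constant below $\frac2\pi\arcsin\sqrt\epsilon$ may be taken for $\eta$. A proof of the conjecture has been announced in [13].

The idea is to encode the side of a node by the sign of a vector in the plane. Along each edge of $G_0$ the vector makes half a turn, so it must jump if the edge is uncut. We add up $n$ such vectors of very different lengths. Their smooth motions largely cancel, and cost $O(\sqrt n)$. Their jumps do not cancel. The third coordinate lets a quadratic cost test whether a label really is such a sum.

Let $n$ be a sufficiently large constant, and set $\epsilon=n^{-1/2}$. We use the parameters
$$N=n^6,\quad K=4N,\quad r_i=(16nK)^{n+1-i}\ \ (1\le i\le n),\quad R=2r_1,\quad P=N^2R.$$
Note that $\sum_ir_i\le R$.

**The product graph.** Orient the edges of $G_0$ arbitrarily. Form $G_i$ by replacing each edge by a path with $2r_i$ edges. Give every original node the vector $a_i=(r_i,0)$. Give the node at position $0<t<2r_i$ of a path the vector
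$$a_i=(r_i-t,\;r_i-|r_i-t|).$$
All these vectors have $\ell_1$-norm $r_i$. The last edge of each path has sign $\tau=-1$, and the other edges have sign $\tau=1$. An edge $zz'$ of sign $\tau$ then satisfies $a_i(z)-\tau a_i(z')\in\{\pm1\}^2$.

A *random step* of $G_i$ is obtained by choosing an edge of $G_0$ by weight, a uniform edge of its path, and a uniform direction. A *main node* is a tuple $p=(p_1,\dots,p_n)$ with $p_i\in G_i$. A random step $(p,p')$ between main nodes consists of independent random steps $(p_i,p_i')$ of all the $G_i$.

Let $\omega_0$ be the law of $p$. Let $\omega_i$ be its law after $p_i$ is replaced by a uniform end of an independent random edge of $G_0$. Put $\omega=\omega_0+\dots+\omega_n$.

Let $a=(a_1,\dots,a_n)$ be integer vectors with $\|a_i\|_1=r_i$. Call $y\in\mathbb Z^2$ *good for $a$* if $y=\sum_ic_ia_i$ with all $c_i$ odd and $|c_i|<K$. Write $a(p)=(a_i(p_i))_i$ and $y_p^0=\sum_ia_i(p_i)$. Let $\langle t\rangle$ denote the distance from $t$ to $\mathbb Z$.

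The first lemma provides the test. It is a variant of the classical Fejér kernel argument for Kronecker's approximation theorem.

**Lemma 4.** *For each $p$ there is a distribution $\pi_p$ on a finite subset of $[0,1)^2$, depending only on $a(p)$, such that $\Psi_p(y)=\mathbb E_{\xi\sim\pi_p}\langle\xi\cdot(y-y_p^0)\rangle^2$ satisfies:*

*(i) $\Psi_p(y)\le n/(5N^2)$ if $y=\sum_i\pm a_i(p_i)$;*

*(ii) $\Psi_p(y)\ge1/20$ if $y\in\mathbb Z^2\cap[-R,3R]^2$ is not good for $a(p)$.*

*Proof.* Write $a_i=a_i(p_i)$. The sums $\sum_ic_ia_i$ with integers $|c_i|\le N$ are distinct, since $r_i>2N\sum_{j>i}r_j$. Let $h(c)=\max(0,N-|c|)$. Define $F(2\sum_ic_ia_i)=\prod_ih(c_i)$ for these coefficients, and $F=0$ elsewhere.

Let $q=10NR$. On $\{0,\frac1q,\dots,\frac{q-1}q\}^2$, take $\pi_p(\xi)$ proportional to $|\sum_wF(w)e^{2\pi\mathrm i\,\xi\cdot w}|^2$. For an integer vector $z$ with $\|z\|_\infty\le4R$, orthogonality of characters gives
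$$\mathbb E\cos(2\pi\,\xi\cdot z)=\frac{\sum_wF(w)F(w+z)}{\sum_wF(w)^2}.\tag{6}$$
There is no wraparound modulo $q$, because $F$ is supported in $[-2NR,2NR]^2$. We apply (6) to $z=y-y_p^0$ and use
$$8\langle t\rangle^2\le1-\cos2\pi t\le2\pi^2\langle t\rangle^2.$$

In case (i), $z=-2\sum_{i\in S}a_i$ for some set $S$. Then (6) equals $\beta^{|S|}$, where
$$1-\beta=\frac{\sum_c(h(c+1)-h(c))^2}{2\sum_ch(c)^2}=\frac{3}{2N^2+1}.$$
So $\Psi_p(y)\le n(1-\beta)/8\le n/(5N^2)$.

For (ii), suppose (6) is nonzero. Then $z=2\sum_ic_ia_i$ with $|c_i|\le2N-2$, so $y$ is good. Hence (6) vanishes in case (ii), and $\Psi_p(y)\ge1/(2\pi^2)>1/20$. □

The second lemma reads off the $n$ signs from a label, in such a way that their changes add up.

**Lemma 5.** *There are real functions $g_i(a,y)$, for $1\le i\le n$ and $y\in\mathbb R^2$, with the following properties.*

*(i) Negating $a_i$ negates $g_i$. Negating $a_j$ for $j\ne i$ leaves $g_i$ unchanged.*

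*(ii) If $y$ is good for $a$, then $|g_i(a,y)|=r_i/4$.*

*(iii) If $\|a_j-a_j'\|_1\le2$ for all $j$, then*
$$\sum_i|g_i(a,y)-g_i(a',y')|\le\|y-y'\|_1+4n^2K\cdot\mathbf 1[y\text{ is not good for }a].$$

*Proof.* A *center of level $i$* is a point $z=\sum_{j\le i}c_ja_j$ with all $c_j$ odd and $|c_j|<K$. Its parent is obtained by dropping the last term. Let $b_i(t)=\min(r_i/4,\max(0,r_i/2-t))$, and define
$$g_i(a,y)=\sum_{z\text{ of level }i}\operatorname{sign}(c_i)\;b_i(\|y-z\|_1).$$
Property (i) is immediate.

Around a center of level $i$, consider the closed $\ell_1$-ball of radius $r_i/2$. Siblings are at distance at least $2r_i$, so their balls are disjoint. The ball of a child lies within distance $Kr_{i+1}<r_i/4$ of its parent. It follows that the balls of one level are disjoint. It also follows that the closed annuli $\{y: r_i/4\le\|y-z\|_1\le r_i/2\}$ are pairwise disjoint over *all* levels.

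Each summand of each $g_i$ is 1-Lipschitz in $y$, and is locally constant outside its annulus. Along a segment, then, only one summand varies at a time. Applied to $a'$, this gives
$$\sum_i|g_i(a',y)-g_i(a',y')|\le\|y-y'\|_1.$$

Changing $a$ to $a'$ moves each center by at most $2nK\le r_i/8$. At most two summands of $g_i$ are nonzero at $y$ before or after the change. So $|g_i(a,y)-g_i(a',y)|\le4nK$.

Finally, let $y$ be good for $a$. It lies within $K\sum_{j>i}r_j\le r_i/8$ of a center of level $i$, which gives (ii). It remains within $r_i/4$ of that center after the change, so $g_i(a,y)=g_i(a',y)$. This completes (iii). □

**The construction.** Let $k=3$ and $M=L=2R(P+1)$. To a label $x$ we associate the point
$$y(x)=\Big(\frac{x_1}{P}-R,\;\frac{x_2}{P+1}-R\Big)\in[-R,3R]^2.$$
Observe that $\|x-x'\|_1\ge P\,\|y(x)-y(x')\|_1$. Below, $\deg(u)$ is the total weight of the edges at $u$, and $y=y(x)$.

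1. Two main nodes are joined by an edge whose weight is $1/P$ times the probability that a random step runs between them, in either direction.
2. For each $p$ and $\xi$ with $\lambda_{p\xi}=(N/n)^2\,\omega(p)\,\pi_p(\xi)>0$, there is a *test node*. It is joined to $p$ by an edge of weight $\lambda_{p\xi}/P$, and its assignment cost is
$$\lambda_{p\xi}\big(\xi\cdot(y-y_p^0)+x_3-3R\big)^2.$$
3. A main node $p$ has assignment cost
$$3L\deg(p)\,\big[P(P+1)(y_1+y_2+x_3-2R)\big]^2.$$
4. Every node $u$ has the additional assignment cost $\deg(u)\|x\|_2^2/L^2$.

Every assignment cost is a sum of squares of affine functions of $x$, in which the $x_i$ have nonnegative coefficients. At a node $u$ we have $\lambda_{\min}\ge\deg(u)/L^2$ and $\lambda_{\max}\le10L^5\deg(u)$. So $\kappa\le10L^7$, and $\log L=O(n\log n)$. For fixed $n$ the instance has polynomial size.

To make the data rational, approximate each edge weight by a rational number, and each multiplier of a square by the square of a rational number, within a factor $1.01$. This changes all costs, and $\kappa$, by a bounded factor, so we ignore it.

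For $k>3$, the extra coordinates appear only in item 4 and in the metric. They can be set to zero without increasing the cost.

**Theorem 3.** *Assume the Unique Games Conjecture. There is $c>0$ such that, for every fixed $k\ge3$ and every sufficiently large constant $\Lambda$, Parallel Imaging with speedup $k$ and integer labels is NP-hard to approximate within*
$$c\,(\log\Lambda/\log\log\Lambda)^{1/4}.$$
*This holds even with the linear metric and with $L,\kappa\le\Lambda$. In particular, on general instances every constant ratio is NP-hard to achieve.*

*Proof.* We can take $n=\Theta(\log\Lambda/\log\log\Lambda)$. It suffices to show that $\mathrm{OPT}\le7\sqrt n$ in the Yes case and $\mathrm{OPT}\ge n^{3/4}/10$ in the No case.

*The Yes case.* Let $s(u)\in\{\pm1\}$ describe the bipartition. Put $\tilde a_i=s(u)a_i$ at an original node $u$, and also at the interior nodes of the paths leaving $u$. Let $y(p)=\sum_i\tilde a_i(p_i)$, so that $\|y(p)\|_1\le R$.

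Label $p$ by the point $x$ with $y(x)=y(p)$ and $x_3=2R-y_1-y_2\in[R,3R]$. Its cost in item 3 is zero. Each test node of $p$ copies $x_1$ and $x_2$. Its third coordinate is the integer nearest to $3R-\xi\cdot(y(p)-y_p^0)$, which lies in $[R,5R]$.

We have $\sum\lambda_{p\xi}\le2N^2/n$. By Lemma 4(i), the assignment costs in item 2 total at most 1. The edges in item 2 cost at most $(2N^2/n)\cdot4R/P\le1$. Item 4 costs at most $3\sum_u\deg(u)\le1$.

It remains to bound item 1. On a random step, $\tilde a_i(p_i)-\tilde a_i(p_i')$ lies in $\{\pm1\}^2$, unless the step uses the last edge of the path of an uncut edge. This exception has probability at most $\epsilon/(2r_i)$, and the difference then has norm at most $2r_i$.

Replace the exceptional differences by zero. The resulting $n$ vectors are independent and have coordinates in $[-1,1]$. They have mean zero, because the directions are uniform. By Cauchy–Schwarz in each coordinate,
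$$\mathbb E\|y(p)-y(p')\|_1\le2\sqrt n+\epsilon n=3\sqrt n.$$
The labels of $p$ and $p'$ are at distance at most $(P+2)\|y(p)-y(p')\|_1$, so item 1 costs at most $6\sqrt n$. The total is at most $7\sqrt n$.

*The No case.* Drop the nonnegative costs in item 4. Consider any labeling of cost at most $n$, since for the others there is nothing to prove.

The bracket in item 3 is an integer. If it is nonzero, then $p$ pays at least $3L\deg(p)$. Moving $p$ to a label where it vanishes raises the separation cost by at most this amount. So we may assume that all brackets vanish. Then $x_1/P+x_2/(P+1)$ is an integer at every main node. As $P$ and $P+1$ are coprime, the point $y(p)$ associated with the label of $p$ lies in $\mathbb Z^2$.

The function $y\mapsto\langle\xi\cdot(y-y_p^0)\rangle^2$ is 1-Lipschitz in the $\ell_1$-norm. Hence a test node and its edge together cost at least $\lambda_{p\xi}\langle\xi\cdot(y(p)-y_p^0)\rangle^2$. Call $p$ *bad* if $y(p)$ is not good for $a(p)$, and let $\gamma$ be the $\omega$-measure of the bad nodes. Lemma 4(ii) gives $(N/n)^2\gamma/20\le n$. Thus
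$$\gamma\le20n^{-9},\qquad 4n^2K\gamma\le1.$$

Put $\bar g_i(p)=g_i(a(p),y(p))$. For a random step with signs $\tau_1,\dots,\tau_n$, apply Lemma 5 with $a=a(p)$ and $a_j'=\tau_ja_j(p_j')$. By parts (i) and (iii),
$$\sum_i\mathbb E\,|\bar g_i(p)-\tau_i\bar g_i(p')|\le\mathbb E\|y(p)-y(p')\|_1+1.\tag{7}$$

We bound each term on the left from below. Fix $i$. Choose a random edge $u\to v$ of $G_0$, and random steps $(p_j,p_j')$ for all $j\ne i$. Consider the walk of $2r_i$ steps in which coordinate $i$ follows the path from $u$ to $v$, while each other coordinate alternates between $p_j$ and $p_j'$.

A uniform step of this walk, reversed with probability $1/2$, is distributed as a random step. Reversal does not change $|\bar g_i(p)-\tau_i\bar g_i(p')|$. The walk has even length, so it runs from $(u,p_{-i})$ to $(v,p_{-i})$, where $p_{-i}=(p_j)_{j\ne i}$. Only its last step has $\tau_i=-1$. By the triangle inequality,
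$$2r_i\;\mathbb E\,|\bar g_i(p)-\tau_i\bar g_i(p')|\ge\mathbb E\,|\bar g_i(u,p_{-i})+\bar g_i(v,p_{-i})|.$$

For fixed $p_{-i}$, the signs of $\bar g_i(\cdot,p_{-i})$ define a bipartition of $G_0$, with zero counted as positive. So the two ends of the walk have the same sign with probability at least $\eta$. One of them is bad with probability at most $2\gamma$, by the definition of $\omega_i$. If the signs agree and neither end is bad, the absolute value on the right equals $r_i/2$, by Lemma 5(ii).

Each term on the left of (7) is therefore at least $(\eta-2\gamma)/4$. Since $\eta=n^{-1/4}/2$, the edges in item 1 cost at least
$$\mathbb E\|y(p)-y(p')\|_1\ge\frac{n(\eta-2\gamma)}4-1\ge\frac{n^{3/4}}{10}.\qquad\square$$

## References

1. M. Charikar: *Similarity Estimation Techniques from Rounding Algorithms.* Proc. STOC 2002.
2. C. Chekuri, S. Khanna, J. Naor and L. Zosin: *A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem.* SIAM J. Discrete Math. 18(3), 2004.
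3. C. Gartland, M. Ostrovskii, Y. Rabani and R. Young: *$L_1$-Distortion of Earth Mover Distances and Transportation Cost Spaces on High Dimensional Grids.* arXiv:2602.19434, 2026.
4. A. Gupta and É. Tardos: *A Constant Factor Approximation Algorithm for a Class of Classification Problems.* Proc. STOC 2000.
5. P. Indyk and N. Thaper: *Fast Image Retrieval via Embeddings.* Workshop on Statistical and Computational Theories of Vision, 2003.
6. S. Khot, G. Kindler, E. Mossel and R. O'Donnell: *Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?* SIAM J. Comput. 37(1), 2007.
7. J. Kleinberg and É. Tardos: *Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields.* J. ACM 49(5), 2002.
8. M. P. Kumar, O. Veksler and P. H. S. Torr: *Improved Moves for Truncated Convex Models.* J. Mach. Learn. Res. 12, 2011.
9. C. T. Li and V. Anantharam: *Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance.* arXiv:1908.01388, 2019.
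10. E. Mossel, R. O'Donnell and K. Oleszkiewicz: *Noise Stability of Functions with Low Influences: Invariance and Optimality.* Ann. of Math. 171(1), 2010.
11. A. Naor and G. Schechtman: *Planar Earthmover Is Not in $L_1$.* SIAM J. Comput. 37(3), 2007.
12. T. Nguyen and É. Tardos: *Parallel Imaging Problem.* Proc. ESA 2008.
13. OpenAI: *The Unique Games Theorem.* Preprint, github.com/openai/math, September 2026.
14. A. Raj, G. Singh and R. Zabih: *MRF's for MRI's: Bayesian Reconstruction of MR Images via Graph Cuts.* Proc. CVPR 2006.
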